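\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\calx}{\mathcal{X}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pup}{p_{\mathrm{up}}}
\newcommand{\plow}{p_{\mathrm{low}}}

\title{Testable Learning of Rule Lists under Arbitrary Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

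\begin{abstract}
Testable learning asks a noise-tolerant learner to verify its distributional assumption from data. For rule-based classifiers, it has mainly been studied with uniformly distributed bits. With skewed or categorical features, the known degree bounds grow with the number of rules and lead to quasi-polynomial running time. We remove this dependence. Under every product distribution, every rule list whose conditions read at most $k$ features each has sandwiching polynomials of error $\epsilon$ and degree $O(k\log(k/\epsilon))$. The bound does not involve the number of rules, the dimension, the alphabets or the marginals, and the error is relative to the probability that a non-default rule fires. Consequently, for fixed $k$ and $\epsilon$, rule lists can be testably learned with arbitrary label noise in polynomial time, by one algorithm that accepts all product distributions. A classical example shows that the degree is optimal up to a constant factor whenever $\epsilon\le 1/k$. Earlier bounds were quadratic in $k$ even for uniform bits.
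\end{abstract}

\section{Introduction}\label{sec:intro}

In agnostic classification, the labels may be corrupted in any way, and the learner competes with the best classifier in a given class \citep{kearns1994}. Efficient algorithms for this task almost always assume something about the distribution of the features. A common assumption is that the features are independent, in which case polynomial regression succeeds for many classes \citep{kalai2008,blais2010}. However, independence cannot be verified from a sample of reasonable size. A user who observes a large validation error therefore cannot tell whether the labels are noisy or the assumption has failed. \emph{Testable learning} \citep{rubinfeld2023} addresses this difficulty. The learner may reject the data, but it must accept when the assumption holds, and its output must be nearly optimal whenever it accepts.

In this paper, we consider \emph{rule lists}, also known as decision lists \citep{rivest1987}. A rule list checks a sequence of conditions and predicts according to the first one that holds. Its \emph{width} $k$ is the largest number of features read by one condition. This class contains $k$-DNF and $k$-CNF formulas and decision trees of depth $k$. The standard route to testable learning is to find two low-degree polynomials that lie above and below the classifier everywhere and are close in expectation \citep{gollakota2023}. Such \emph{sandwiching polynomials} also yield algorithms for distribution shift and heavy contamination \citep{klivans2024,chandrasekaran2024,klivans2025}. In each case, their degree appears in the exponent of the running time.

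The simplest case is a conjunction or disjunction of conditions of width one. Here, inclusion--exclusion gives sandwiching polynomials of error $\epsilon$ and degree $O(\log(1/\epsilon))$ under every product distribution, no matter how many conditions there are \citep{even1998}.

Wider conditions can overlap in complicated ways, and they have mostly been studied for uniform bits. Answering a question of \citet{linial1990}, \citet{bazzi2009} showed that a DNF formula with $m$ terms has sandwiching degree $O(\log^2(m/\epsilon))$. The proof was simplified by \citet{razborov2009}, and the bound was refined by \citet{de2010} and \citet{tal2017}. By sparsifying the formula, \citet{gopalan2013} obtained a bound for width $k$ that is free of $m$ and essentially quadratic in $k$. Recently, \citet{cavalar2026} and \citet{sheshadri2026} studied bounded independence for \emph{spread} monotone formulas, and the latter obtained a bound that is linear in $k$. Their results show that such formulas remain satisfied with high probability, and they do not apply to general formulas.

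General product distributions present a further obstacle. When some feature values are rare, a formula cannot be sparsified to a size independent of the dimension $d$. For example, a disjunction of $d$ events of probability $1/d$ needs most of its terms. Thus, even a bound of order $\log m$ would only give degree $k\log d$ and quasi-polynomial time. Moreover, the tester of \citet{gollakota2023}, which is the work closest to ours on the learning side, must be given the moments of one target distribution, and those authors asked whether this requirement can be relaxed. Testers that accept a whole family of distributions were later found for halfspaces \citep{gollakota2023b}. To our knowledge, it has remained open whether rule lists of constant width can be testably learned in polynomial time under arbitrary product distributions, and whether the quadratic dependence on the width is necessary.

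We answer both questions. We show that every rule list of width $k$ has sandwiching degree $O(k\log(k/\epsilon))$ under every product distribution. The conditions may be arbitrary events, and the feature spaces may be arbitrary probability spaces. The error is $\epsilon$ times the probability that a non-default rule fires, however small that probability is. For features with $q$ values, we deduce a tester-learner that accepts every product distribution and runs in time $(dq/\epsilon)^{O(k\log(k/\epsilon))}$. We also obtain a test for distribution shift with the same running time. A known example gives a lower bound of order $k\log(1/\epsilon)$, so the optimal degree is $\Theta(k\log(1/\epsilon))$ when $\epsilon\le1/k$. For constant $\epsilon$, a factor of $\log k$ remains between the two bounds, and we do not know whether it is needed.

\paragraph{Organization} Section \ref{sec:setting} defines rule lists, sandwiching polynomials and the learning model. Section \ref{sec:gap} constructs the polynomials and applies them to learning. Section \ref{sec:lower} presents the lower bound. The proofs for Section \ref{sec:gap} are in Appendix \ref{sec:proofs}.

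\section{Problem setting}\label{sec:setting}

Let $\calx=\calx_1\times\cdots\times\calx_d$ be the feature space, where each $\calx_i$ is a measurable space, and let $\{0,1\}$ be the label space. Functions on $\calx$ are bounded, measurable and defined at every point unless we say otherwise. We write $[d]=\{1,\dots,d\}$ and use $\log$ for the natural logarithm. Our only assumption on the reference distribution $\pi$ is the following.

\begin{assumption}\label{assm:product}
We have $\pi=\pi_1\otimes\cdots\otimes\pi_d$, where $\pi_i$ is a probability distribution on $\calx_i$.
\end{assumption}

A rule list consists of conditions $c_1,\dots,c_m:\calx\to\{0,1\}$ and labels $b_1,\dots,b_m\in\{0,1\}$. The condition $c_j$ depends only on the coordinates in a set $V_j\subseteq[d]$. The last rule is the default, with $c_m\equiv1$ and $V_m=\emptyset$. The list computes the classifier
\begin{align*}
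f=\sum_{j=1}^m b_j\Phi_j,\qquad\text{where}\qquad \Phi_j:=c_j\prod_{l<j}(1-c_l).
\end{align*}
We call $\{x:\Phi_j(x)=1\}$ the $j$th \emph{cell}. The cells partition $\calx$. We let $G$ be the set of points at which some non-default condition holds, and we write $\gamma:=\pi(G)$.

\begin{assumption}\label{assm:width}
There is an integer $k\ge1$ such that $|V_j|\le k$ for all $j$.
\end{assumption}

We use $\calf_k$ to denote the classifiers computed by such lists, with no restriction on $m$. A \emph{polynomial of degree at most $D$} is a finite sum of real functions that depend on at most $D$ coordinates each. For finite alphabets, this is an ordinary polynomial in the one-hot encoding. Two polynomials \emph{sandwich} $f$ with error $\epsilon$ if
\begin{align*}
\plow(x)\le f(x)\le\pup(x)\quad\text{for all }x\in\calx,\qquad\text{and}\qquad \bbe_\pi[\pup-\plow]\le\epsilon.
\end{align*}

For the learning problem, we take $\calx=[q]^d$. The learner receives i.i.d.\ examples from an arbitrary distribution $\cald$ on $\calx\times\{0,1\}$, and the risk of a classifier $h$ is $\calr(h):=\bbp_{(X,Y)\sim\cald}(h(X)\ne Y)$. In particular, the label noise may depend on both the instance and the label. A \emph{tester-learner for product distributions} either rejects or outputs a classifier $h$. For every $\cald$, with probability at least $1-\delta$, it must meet two requirements. First, if it does not reject, then
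\begin{align}
\calr(h)\le\min_{f\in\calf_k}\calr(f)+\epsilon.\label{eqn:sound}
\end{align}
Second, it does not reject if the marginal distribution of $X$ is a product distribution. The learner is given no information about this marginal.

Finally, we recall some standard operators. For $A\subseteq[d]$, let $E_A$ integrate out the coordinates in $A$ according to $\pi$, and write $E_i=E_{\{i\}}$. For $B\subseteq[d]$ and a complex number $z$, let
\begin{align}
T_z^B:=\prod_{i\in B}\big(zI+(1-z)E_i\big)=\sum_{S\subseteq B}z^{|S|}\,E_{B\setminus S}\prod_{i\in S}(I-E_i),\qquad T_z:=T_z^{[d]}.\label{eqn:noise}
\end{align}
We have $T_z^BT_{z'}^B=T_{zz'}^B$ and $T_1^B=I$. The functions $g^{=S}:=E_{[d]\setminus S}\prod_{i\in S}(I-E_i)g$ are orthogonal in $L^2(\pi)$ and sum to $g$ \citep{efron1981}. If $g$ depends only on the coordinates in $R$, then $g^{=S}=0$ unless $S\subseteq R$. For a vector of functions $F=(F_1,\dots,F_m)$, we write $\|F\|^2:=\sum_j\bbe_\pi|F_j|^2$.

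\section{Gap between the upper and lower polynomials}\label{sec:gap}

In this section, we bound the expected gap between the sandwiching polynomials by approximating all the cells at once. We call a vector of polynomials $s=(s_1,\dots,s_m)$ \emph{exact} if $s_j$ equals $1$ at every point of the $j$th cell, for all $j$. For an exact vector, we have the pointwise identity
\begin{align}
s_j^2-\Phi_j=(s_j-\Phi_j)^2.\label{eqn:square}
\end{align}
Hence $s_j^2$ lies above $\Phi_j$, and the expected excess summed over $j$ is $\|s-\Phi\|^2$, where $\Phi=(\Phi_1,\dots,\Phi_m)$. Squaring an approximation that is exact on one side, and splitting according to the first satisfied condition, are ideas of \citet{bazzi2009} and \citet{razborov2009}. Their arguments add up one error for each rule, which is where the dependence on $m$ arises. We need to control the sum of these errors directly.

\subsection{Upper bound analysis}

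We first define a smoothed version of the cells. For $R\subseteq[d]$, deleting every rule that reads a coordinate outside $R$ gives the cells
\begin{align*}
\Phi_j^R:=\one\{V_j\subseteq R\}\;c_j\prod_{l<j:\,V_l\subseteq R}(1-c_l).
\end{align*}
We say that $R$ is \emph{$\rho$-random} if it contains each coordinate independently with probability $\rho$. For such $R$, we define
\begin{align}
\Psi_j^\rho:=\bbe_R\big[\Phi_j^{R\cup V_j}\big],\qquad\text{so that}\qquad \rho^{|V_j|}\,\Psi_j^\rho=\bbe_R\big[\Phi_j^R\big].\label{eqn:psi}
\end{align}
The second identity follows by conditioning on $V_j\subseteq R$. The vector $\Psi^\rho$ is a polynomial in $\rho$, and $\Psi_j^\rho$ equals $1$ on the $j$th cell. It interpolates between $\Psi^0$, which is exact and has degree at most $k$, and our target $\Psi^1=\Phi$. We will approximate its increments by polynomials that vanish on the appropriate cells. The main estimate is the following.

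\begin{lemma}\label{lem:moment}
Suppose Assumption \ref{assm:product} holds. Consider any finite sequence of conditions with $|V_j|\le\kappa$, not necessarily ending in a default, and let $\Phi_j$ be the indicators of its cells. Let $\gamma'$ be the probability that at least one of the conditions holds. For every $\eta>0$, we have
\begin{align*}
\bbe_\pi\bigg[\Big(\sum_j\sum_{A\subseteq V_j}\eta^{|A|}E_A\Phi_j\Big)^2\bigg]\le\gamma'(1+\eta)^{3\kappa}.
\end{align*}
\end{lemma}

The sum in Lemma \ref{lem:moment} is a weighted count of the rules that would fire if some of their own features were redrawn. Its mean is clearly at most $\gamma'(1+\eta)^\kappa$. The lemma shows that the second moment obeys a similar bound, however the rules overlap. One step of the proof counts the rules that can still fire after a random restriction, in the manner of \citet{lovett2021}. Using Lemma \ref{lem:moment}, we express one increment of $\Psi^\rho$ as the value of a generating function whose growth does not depend on $m$.

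\begin{lemma}\label{lem:scale}
Suppose Assumptions \ref{assm:product} and \ref{assm:width} hold. Let $t>0$ and $\rho=e^{-2t}$. There are vectors of real functions $F^{(0)},\dots,F^{(d)}$ such that $F(z):=\sum_rF^{(r)}z^r$ has the following properties.
\begin{enumerate}
\item[(i)] We have $F(1)=\Psi^{\rho^2}-\Psi^\rho$.
\item[(ii)] The function $F^{(r)}_j$ has degree at most $r+2k$ and vanishes on the $j$th cell.
\item[(iii)] If $|z|=e^t$, then $\|F(z)\|\le\sqrt\gamma\,\exp\big(4kt+3k|1-1/z|\big)$.
\end{enumerate}
\end{lemma}

By property (ii), any real combination of the coefficients can be added to an exact vector without destroying exactness. The next lemma shows that the first few coefficients suffice. Noise operators with a complex parameter were used in a related way by \citet{mendel2014} and \citet{eskenazis2020}.

\begin{lemma}\label{lem:truncate}
Let $t>0$, $A,K\ge0$ and $\tau=\min\{t,1\}$. Suppose a finite sum $F(z)=\sum_rF^{(r)}z^r$ satisfies $\|F(z)\|\le A\exp(K|1-1/z|)$ for $|z|=e^t$. For every integer $N\ge0$, there are real numbers $a_0,\dots,a_N$ with
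\begin{align*}
\Big\|F(1)-\sum_{r\le N}a_rF^{(r)}\Big\|\le\frac At\exp\Big(K\tau\log\frac{2e^2}{\tau}-Nt\Big).
\end{align*}
\end{lemma}

These lemmas approximate $\Psi^\rho$ well when $1-\rho$ is at least of order $1/k$. Taking $\rho$ closer to $1$ would cost a factor of $1/\epsilon$ in the degree, so we instead reach $\rho=1$ by Richardson extrapolation.

\begin{lemma}\label{lem:extrapolate}
Suppose Assumption \ref{assm:width} holds. For every integer $r\ge1$, there are $\rho_1,\dots,\rho_r\in(0,1-\frac1{256k}]$ and real numbers $\lambda_1,\dots,\lambda_r$ such that
\begin{align*}
\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\le8^r,\qquad\Big\|\sum_i\lambda_i\Psi^{\rho_i}-\Phi\Big\|\le4\cdot2^{-r}\sqrt\gamma.
\end{align*}
\end{lemma}

Since the weights sum to one, extrapolation also preserves exactness. Combining Lemmas \ref{lem:scale}, \ref{lem:truncate} and \ref{lem:extrapolate} gives our main theorem.

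\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds. Consider a rule list $f$ under Assumptions \ref{assm:product} and \ref{assm:width}. Let $\epsilon\in(0,1/2]$ and $D(k,\epsilon):=\lceil Ck\log(k/\epsilon)\rceil$. There are polynomials $p_1,\dots,p_m$ of degree at most $D(k,\epsilon)$ such that
\begin{align}
p_j\ge\Phi_j\ \text{ everywhere, for all }j,\qquad\text{and}\qquad\sum_{j=1}^m\bbe_\pi[p_j-\Phi_j]\le\epsilon\gamma.\label{eqn:upper}
\end{align}
In particular, $\pup:=\sum_{j:b_j=1}p_j$ and $\plow:=1-\sum_{j:b_j=0}p_j$ sandwich $f$ with error $\epsilon\gamma\le\epsilon$.
\end{theorem}

The polynomials $p_j$ do not depend on the labels $b_j$. Therefore, Theorem \ref{thm:upper} controls the entire distribution of the rule that fires.

\begin{corollary}\label{cor:tv}
In the setting of Theorem \ref{thm:upper}, let $Q$ be any distribution that has the same marginals as $\pi$ on every set of at most $D(k,\epsilon)$ coordinates. Then, we have
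\begin{align*}
\frac12\sum_{j=1}^m\big|\bbe_Q\Phi_j-\bbe_\pi\Phi_j\big|\le\epsilon\gamma,\qquad\text{and hence}\qquad|Q(G)-\pi(G)|\le\epsilon\,\pi(G).
\end{align*}
\end{corollary}
\begin{proof}
We have $\bbe_Q\Phi_j\le\bbe_Qp_j=\bbe_\pi p_j$. By \eqref{eqn:upper}, the positive parts of the differences $\bbe_Q\Phi_j-\bbe_\pi\Phi_j$ sum to at most $\epsilon\gamma$. The differences themselves sum to zero, which gives the first inequality. The second follows because $G$ is a union of cells.
\end{proof}

Thus, the probability of any union of events on $k$ coordinates is determined, up to a factor $1\pm\epsilon$, by the marginals on $O(k\log(k/\epsilon))$ coordinates.

\subsection{Applications}\label{subsec:apps}

We now turn to learning over $[q]^d$. We use the following guarantee for $L^1$ polynomial regression, applied to the one-hot encoding of the features.

\begin{lemma}[\citet{kalai2008}]\label{lem:kkms}
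Let $\cald$ be any distribution on $[q]^d\times\{0,1\}$ and let $\calf$ be a class of classifiers. Suppose that every $f\in\calf$ has a polynomial $p$ of degree at most $D$ with $\bbe_\cald|f(X)-p(X)|\le\epsilon$. There is an algorithm with running time $\mathrm{poly}((dq+1)^D,1/\epsilon,\log(1/\delta))$ that, with probability at least $1-\delta$, outputs $h$ with $\calr(h)\le\min_{f\in\calf}\calr(f)+2\epsilon$.
\end{lemma}

Following the moment-matching method of \citet{gollakota2023}, we certify the hypothesis of Lemma \ref{lem:kkms} from data. Our tester checks that every small set of features is nearly independent. It needs no target distribution, because the degree in Theorem \ref{thm:upper} is the same for all product distributions.

\begin{theorem}\label{thm:learn}
For all $k\ge1$, $q\ge2$ and $\epsilon,\delta\in(0,1/2]$, the class $\calf_k$ over $[q]^d$ has a tester-learner for product distributions with sample size and running time
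\begin{align}
(dq/\epsilon)^{O(k\log(k/\epsilon))}\cdot\mathrm{poly}(\log(1/\delta)).\label{eqn:time}
\end{align}
\end{theorem}

The same polynomials certify that a classifier can be used after a distribution shift. For this, we use the Chow matching test of \citet{chandrasekaran2024}.

\begin{proposition}\label{prop:shift}
Let $P$ be an unknown product distribution and $Q$ an arbitrary distribution on $[q]^d$. Given unlabeled samples from both and oracle access to a classifier $h$, there is a test with running time \eqref{eqn:time} for which the following holds with probability at least $1-\delta$. The test accepts if $Q=P$, and if it accepts, then
\begin{align*}
Q(h\ne f)\le P(h\ne f)+\epsilon\qquad\text{for all }f\in\calf_k.
\end{align*}
\end{proposition}

We close this section with two examples. In the first, the coordinates are training examples, so it is essential that the degree does not depend on the alphabet or on the number of rules.

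\begin{example}\label{ex:svm}
Draw $n$ i.i.d.\ examples $(u_i,y_i)$ from a finitely supported distribution on $\bbr^r\times\{-1,+1\}$. The hard-margin support vector machine minimizes $\|w\|_2$ subject to $y_iw^\top u_i\ge1$ for all $i$, or reports infeasibility. Introduce one condition for each assignment of values to at most $r+1$ positions of the sample. Order these conditions by decreasing optimal norm of the subsample, with infeasible subsamples first. By the theorems of Carath\'eodory and Helly, some subsample of this size has the same optimal value as the full sample. Since the minimizer is unique, the first satisfied condition determines the output. Corollary \ref{cor:tv} shows that, if the examples are only $D(r+1,\epsilon)$-wise independent, then the law of the output changes by at most $\epsilon$ in total variation, for every $n$.
\end{example}

\begin{example}\label{ex:dnf}
Let $f$ be a DNF formula with $m\ge4$ terms of any width, and let $\pi$ be uniform on $\{0,1\}^d$. Set $k=\lceil\log_2(m/\epsilon)\rceil$. Deleting the terms wider than $k$ gives $f_0\le f$, and shortening them to $k$ literals gives $f_1\ge f$. We have $\bbe_\pi[f_1-f_0]\le m2^{-k}\le\epsilon$. The lower polynomial for $f_0$ and the upper polynomial for $f_1$ then sandwich $f$ with error $3\epsilon$ and degree $O\big(\log(m/\epsilon)\,(\log\log m+\log(1/\epsilon))\big)$. For constant $\epsilon$, the bounds of \citet{bazzi2009} and \citet{tal2017} are of order $\log^2m$.
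\end{example}

\section{Lower bound analysis}\label{sec:lower}

In this section, we examine how far the exponent in Section \ref{sec:gap} can be reduced. The construction is classical. It is attributed to Mansour by \citet{luby1996}, and the statistical query argument is that of \citet{blum1994}. We include the short proof in order to compare the parameters. Recall that a statistical query of tolerance $\tau$ returns $\bbe_\cald[\varphi(X,Y)]$ up to an additive error $\tau$, for a function $\varphi$ with values in $[-1,1]$ chosen by the learner.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1/4]$, $\ell=\lfloor\log_2(1/(2\epsilon))\rfloor$ and $d\ge k\ell$, and let $\pi$ be uniform on $\{0,1\}^d$.
\begin{enumerate}
\item[(a)] Some $f\in\calf_k$ has no sandwiching polynomials of error $\epsilon$ and degree less than $k\ell$.
\item[(b)] Suppose a learner makes $n$ statistical queries of tolerance $\tau$ and achieves \eqref{eqn:sound} with probability at least $2/3$ for every $\cald$ with marginal $\pi$. Then $n/\tau^2+1/(4\epsilon^2)\ge\frac23\binom{d}{k\ell}$.
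\end{enumerate}
\end{theorem}

When $\epsilon\le1/k$, we have $\log(k/\epsilon)\le2\log(1/\epsilon)$, so part (a) matches Theorem \ref{thm:upper} up to a constant factor. If also $q=2$ and $d\ge\max\{(k\ell)^2,\epsilon^{-5}\}$, part (b) shows that statistical query learners cannot improve the exponent in \eqref{eqn:time} by more than a constant factor, even when they are not required to test anything.

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $S\subseteq[d]$ of size $k\ell$ and split it into $\ell$ blocks of size $k$. Let $f_S(x)=1$ if some block has odd parity, and $f_S(x)=0$ otherwise. Then $f_S\in\calf_k$.

For part (a), let $P^+$ and $P^-$ be the distribution $\pi$ conditioned on the parity of $S$ being even and odd, respectively. Both agree with $\pi$ on every set of fewer than $k\ell$ coordinates, so polynomials of smaller degree cannot distinguish them. On the other hand, $\bbe_{P^-}f_S=1$ and $\bbe_{P^+}f_S=1-2^{1-\ell}$. Any sandwiching pair of degree less than $k\ell$ therefore satisfies
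\begin{align*}
\bbe_\pi[\pup-\plow]=\bbe_{P^-}\pup-\bbe_{P^+}\plow\ge2^{1-\ell}>\epsilon.
\end{align*}

For part (b), let the label be the parity of $S$. Then $\calr(f_S)=\frac12-2^{-\ell}\le\frac12-2\epsilon$. If $h$ satisfies \eqref{eqn:sound}, the Fourier coefficient of $(-1)^h$ at $S$ is at least $2\epsilon$. Write each query as $\varphi(x,y)=\varphi_0(x)+(-1)^y\varphi_1(x)$ with $|\varphi_1|\le1$, and let the oracle answer $\bbe_\pi\varphi_0$ whenever this answer is valid. Fix the randomness of the learner and consider the run in which it always receives this answer. By Parseval's identity, each answer is invalid for at most $1/\tau^2$ sets $S$, and the output succeeds for at most $1/(4\epsilon^2)$ sets. Hence the learner succeeds for at most $n/\tau^2+1/(4\epsilon^2)$ sets. Averaging over its randomness completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}

We showed that the sandwiching degree of a rule list under a product distribution is bounded in terms of its width and the accuracy alone. The bound $O(k\log(k/\epsilon))$ is optimal for $\epsilon\le1/k$. For fixed width and accuracy, it gives a polynomial-time learner that tolerates arbitrary label noise, certifies its own output, and accepts every product distribution. It remains open whether degree $O(k)$ suffices at constant error. Another natural question is whether a bound free of the number of rules survives weak dependence between the features.

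\begin{thebibliography}{99}\small

\bibitem[Bazzi(2009)]{bazzi2009} L.~M.~J. Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing}, 38(6), 2009.

\bibitem[Blais et~al.(2010)]{blais2010} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.

\bibitem[Blum et~al.(1994)]{blum1994} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Cavalar et~al.(2026)]{cavalar2026} B.~Cavalar, T.~Bor\'em Fabris, P.~Mukhopadhyay, S.~Srinivasan, and A.~Yehudayoff. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109, 2026.

\bibitem[Chandrasekaran et~al.(2024)]{chandrasekaran2024} G.~Chandrasekaran, A.~R. Klivans, V.~Kontonis, K.~Stavropoulos, and A.~Vasilyan. Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373, 2024.

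\bibitem[De et~al.(2010)]{de2010} A.~De, O.~Etesami, L.~Trevisan, and M.~Tulsiani. Improved pseudorandom generators for depth 2 circuits. In \emph{RANDOM}, 2010.

\bibitem[Efron and Stein(1981)]{efron1981} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9(3), 1981.

\bibitem[Eskenazis and Ivanisvili(2020)]{eskenazis2020} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probability Theory and Related Fields}, 178, 2020.

\bibitem[Even et~al.(1998)]{even1998} G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and B.~Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures and Algorithms}, 13(1), 1998.

\bibitem[Gollakota et~al.(2023a)]{gollakota2023} A.~Gollakota, A.~R. Klivans, and P.~K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023a.

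\bibitem[Gollakota et~al.(2023b)]{gollakota2023b} A.~Gollakota, A.~R. Klivans, K.~Stavropoulos, and A.~Vasilyan. Tester-learners for halfspaces: Universal algorithms. In \emph{NeurIPS}, 2023b.

\bibitem[Gopalan et~al.(2013)]{gopalan2013} P.~Gopalan, R.~Meka, and O.~Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Computational Complexity}, 22(2), 2013.

\bibitem[Kalai et~al.(2008)]{kalai2008} A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[Kearns et~al.(1994)]{kearns1994} M.~J. Kearns, R.~E. Schapire, and L.~M. Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 17, 1994.

\bibitem[Klivans et~al.(2024)]{klivans2024} A.~R. Klivans, K.~Stavropoulos, and A.~Vasilyan. Testable learning with distribution shift. In \emph{COLT}, 2024.

\bibitem[Klivans et~al.(2025)]{klivans2025} A.~R. Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.

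\bibitem[Linial and Nisan(1990)]{linial1990} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4), 1990.

\bibitem[Lovett et~al.(2021)]{lovett2021} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. \emph{Journal of the ACM}, 68(6), 2021.

\bibitem[Luby and Veli\v{c}kovi\'c(1996)]{luby1996} M.~Luby and B.~Veli\v{c}kovi\'c. On deterministic approximation of DNF. \emph{Algorithmica}, 16, 1996.

\bibitem[Madiman and Barron(2007)]{madiman2007} M.~Madiman and A.~Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Transactions on Information Theory}, 53(7), 2007.

\bibitem[Mendel and Naor(2014)]{mendel2014} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publications math\'ematiques de l'IH\'ES}, 119, 2014.

\bibitem[Razborov(2009)]{razborov2009} A.~Razborov. A simple proof of Bazzi's theorem. \emph{ACM Transactions on Computation Theory}, 1(1), 2009.

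\bibitem[Rivest(1987)]{rivest1987} R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2(3), 1987.

\bibitem[Rubinfeld and Vasilyan(2023)]{rubinfeld2023} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.

\bibitem[Sheshadri(2026)]{sheshadri2026} K.~Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

\bibitem[Tal(2017)]{tal2017} A.~Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$. In \emph{CCC}, 2017.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Lemma \ref{lem:moment}}
\begin{proof}
Let $Y$ denote the double sum in the statement. Put $\rho=1/(1+\eta)$ and let $R$ be $\rho$-random. We define
\begin{align*}
w_{j,R}:=E_{[d]\setminus(R\cup V_j)}\Phi_j,\qquad u_j:=\bbe_R[w_{j,R}]=T_\rho^{[d]\setminus V_j}\Phi_j.
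\end{align*}
Throughout this proof, we use the conventions $0/0=0$ and $1/0=\infty$.

We first bound $\sum_j\bbe_\pi[\Phi_j/u_j]$. Jensen's inequality gives $\Phi_j/u_j\le\bbe_R[\Phi_j/w_{j,R}]$. Since $w_{j,R}$ is the conditional expectation of $\Phi_j$ given the coordinates in $R\cup V_j$, we have $\bbe_\pi[\Phi_j/w_{j,R}]=\pi(w_{j,R}>0)$. If $w_{j,R}(x)>0$, then some point of the $j$th cell agrees with $x$ on $R\cup V_j$. This forces $c_j(x)=1$, and it forces $c_l(x)=0$ for every $l<j$ with $V_l\subseteq R\cup V_j$. In other words, $\Phi_j^{R\cup V_j}(x)=1$. Using \eqref{eqn:psi}, we get
\begin{align}
\sum_j\bbe_\pi\Big[\frac{\Phi_j}{u_j}\Big]\le\sum_j\bbe_\pi\Psi_j^\rho\le\rho^{-\kappa}\,\bbe_R\,\bbe_\pi\sum_j\Phi_j^R\le\gamma'(1+\eta)^\kappa.\label{eqn:first}
\end{align}
The last inequality holds because $\sum_j\Phi_j^R$ is at most $1$ and vanishes where no condition holds.

Next, we have $\rho I+(1-\rho)E_i=\rho(I+\eta E_i)$. Therefore,
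\begin{align*}
T_\rho\Phi_j=T_\rho^{V_j}u_j=\rho^{|V_j|}\sum_{A\subseteq V_j}\eta^{|A|}E_Au_j.
\end{align*}
Since $T_\rho$ is an averaging operator and $\sum_j\Phi_j\le1$, we obtain the pointwise bound
\begin{align}
\sum_j\sum_{A\subseteq V_j}\eta^{|A|}E_Au_j\le(1+\eta)^\kappa.\label{eqn:second}
\end{align}
By \eqref{eqn:first}, $u_j>0$ almost surely on the $j$th cell. We apply the Cauchy--Schwarz inequality jointly over $j$, $A$ and the coordinates integrated by $E_A$. Since $\Phi_j^2=\Phi_j$, we have almost surely
\begin{align*}
Y^2\le\Big(\sum_j\sum_{A\subseteq V_j}\eta^{|A|}E_Au_j\Big)\Big(\sum_j\sum_{A\subseteq V_j}\eta^{|A|}E_A\frac{\Phi_j}{u_j}\Big).
\end{align*}
The first factor is bounded by \eqref{eqn:second}. The second has expectation $\sum_j(1+\eta)^{|V_j|}\bbe_\pi[\Phi_j/u_j]$, which is at most $\gamma'(1+\eta)^{2\kappa}$ by \eqref{eqn:first}.
\end{proof}

\subsection{Proof for Lemma \ref{lem:scale}}
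\begin{proof}
Let $R$ be $\rho$-random, and let $R'$ keep each element of $R$ independently with probability $\rho$. Then $R'$ is $\rho^2$-random. We write
\begin{align*}
\Theta_{jl}:=\Phi_j^{R'}\Phi_l^R,\qquad V_{jl}:=V_j\cup V_l,
\end{align*}
and we define the $j$th component of $F(z)$ by
\begin{align*}
F_j(z):=\rho^{-2|V_j|}\,\bbe_{R,R'}\Big[\sum_{l<j}T_z^{[d]\setminus V_{jl}}\Theta_{jl}\Big].
\end{align*}

\emph{Property (i).} Suppose $V_j\subseteq R'$. Rule $j$ is first within $R'$ but not within $R$ exactly when it is first within $R'$ and some $l<j$ is first within $R$. Hence $\sum_{l<j}\Theta_{jl}=\Phi_j^{R'}-\Phi_j^R$. If $V_j\not\subseteq R'$, the sum is zero. The event $V_j\subseteq R'$ has probability $\rho^{2|V_j|}$, and conditionally on it, $(R',R)$ is distributed as the unconditioned pair $(R'\cup V_j,R\cup V_j)$. This gives $F_j(1)=\Psi_j^{\rho^2}-\Psi_j^\rho$.

\emph{Property (ii).} By \eqref{eqn:noise}, the coefficient of $z^r$ in $T_z^{[d]\setminus V_{jl}}\Theta_{jl}$ is a sum of real functions, each depending only on $V_{jl}$ and $r$ other coordinates. Moreover, $\Theta_{jl}$ vanishes wherever $c_l=0$, and this property is preserved by $E_i$ for $i\notin V_l$. On the $j$th cell, we have $c_l=0$ for all $l<j$, so every coefficient vanishes there.

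\emph{Property (iii).} Fix $z$ with $|z|=e^t$ and put $\eta=|1-1/z|>0$. Since $T_z^{[d]\setminus V}=T_zT_{1/z}^V$, we can write
\begin{align*}
F_j(z)=\rho^{-2|V_j|}\,T_z\,\bbe_{R,R'}[g_j],\qquad g_j:=\sum_{l<j}T_{1/z}^{V_{jl}}\Theta_{jl}.
\end{align*}
The random function $g_j$ depends only on the coordinates in $R$. Thus $g_j^{=S}=\one\{S\subseteq R\}\,g_j^{=S}$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\bbe_\pi\big|\bbe_{R,R'}[g_j^{=S}]\big|^2\le\rho^{|S|}\,\bbe_{R,R'}\bbe_\pi|g_j^{=S}|^2.
\end{align*}
This is the argument behind the variance drop lemma \citep{madiman2007}. We multiply by $|z|^{2|S|}=\rho^{-|S|}$ and sum over $S$ and $j$. By orthogonality, we get
\begin{align}
\|F(z)\|^2\le\rho^{-4k}\,\bbe_{R,R'}\bbe_\pi\sum_j|g_j|^2.\label{eqn:drop}
\end{align}
Now fix $R$ and $R'$. Consider the conditions $c_jc_l$ over all pairs with $V_j\subseteq R'$, $V_l\subseteq R$ and $l<m$, in lexicographic order. The indicators of their cells are exactly the functions $\Theta_{jl}$ for these pairs, and they include every nonzero $\Theta_{jl}$ with $l<j$. These conditions have width at most $2k$, and they can hold only on $G$. Expanding $T_{1/z}^{V_{jl}}$ and using $|1/z|\le1$, we have
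\begin{align*}
\sum_j|g_j|\le\sum_{j}\sum_{l<j}\sum_{A\subseteq V_{jl}}\eta^{|A|}E_A\Theta_{jl}.
\end{align*}
Lemma \ref{lem:moment} with $\kappa=2k$ therefore gives $\bbe_\pi\sum_j|g_j|^2\le\bbe_\pi(\sum_j|g_j|)^2\le\gamma e^{6k\eta}$. Substituting this into \eqref{eqn:drop} and taking square roots proves (iii), since $\rho^{-2k}=e^{4kt}$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:truncate}}
\begin{proof}
We cancel the growth of $F$ with a scalar multiplier. For $|\zeta|\le1$, define
\begin{align*}
H(\zeta):=\exp\Big(K(1-\zeta)\log\frac{1-\zeta}{2e}\Big),\qquad H(1):=1,
\end{align*}
using the principal branch of the logarithm. This function is continuous on the closed unit disc, is analytic inside it, and has real Taylor coefficients. Write $1-\zeta=we^{i\phi}$ with $0<w\le2$ and $|\phi|\le\pi/2$. Then
\begin{align*}
\log|H(\zeta)|=Kw\Big(\cos\phi\,\log\frac{w}{2e}-\phi\sin\phi\Big)\le-Kw(\cos\phi+\phi\sin\phi)\le-K|1-\zeta|.
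\end{align*}
The last inequality holds because $\cos\phi+\phi\sin\phi$ is even, equals $1$ at $0$, and increases on $[0,\pi/2]$.

Let $\zeta_0=e^{-t}$, so that $1-\zeta_0\le\tau$, and let $W(\zeta):=H(\zeta)F(e^t\zeta)=\sum_rW^{(r)}\zeta^r$. For $|\zeta|=1$ and $z=e^t\zeta$, we have $|1-1/z|=|\zeta-\zeta_0|\le|1-\zeta|+\tau$. Thus $\|W(\zeta)\|\le Ae^{K\tau}$ on the unit circle, and Cauchy's formula gives $\|W^{(r)}\|\le Ae^{K\tau}$ for all $r$. It follows that
\begin{align*}
\Big\|H(\zeta_0)F(1)-\sum_{r\le N}W^{(r)}\zeta_0^r\Big\|\le Ae^{K\tau}\,\frac{e^{-Nt}}{e^t-1}\le\frac At\,e^{K\tau-Nt}.
\end{align*}
The partial sum is a real linear combination of $F^{(0)},\dots,F^{(N)}$. Finally, $w\log(2e/w)$ increases on $(0,2]$, so $H(\zeta_0)\ge\exp(-K\tau\log(2e/\tau))$. Dividing by $H(\zeta_0)$ gives the result.
\end{proof}

\subsection{Proof for Lemma \ref{lem:extrapolate}}
\begin{proof}
Fix $x\in\calx$ and let $\psi(\alpha):=(\Psi_j^{1-\alpha}(x))_{j\le m}$. This vector is a polynomial in $\alpha$, and $\psi(0)=\Phi(x)$. Put $a=1/(8k)$. We claim that
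\begin{align}
\sum_j|\psi_j(\alpha)|\le2\qquad\text{for all complex }\alpha\text{ with }|\alpha|\le a.\label{eqn:disc}
\end{align}

Call a coordinate erased if it lies outside $R$. The following procedure finds the index $j$ with $\Phi_j^R(x)=1$. In each round, take the first $j$ such that $c_j(x)=1$ and no coordinate of $V_j$ is known to be erased. Such an index exists because of the default rule. Reveal the status of the coordinates of $V_j$ that have not been examined. If none is erased, stop and output $j$. Otherwise, begin a new round.

This procedure is a finite decision tree. Give a leaf the weight $\alpha^u(1-\alpha)^v$, where $u$ and $v$ count the erased and retained coordinates revealed on its path. By \eqref{eqn:psi}, the leaves with output $j$ have total weight $(1-\alpha)^{|V_j|}\psi_j(\alpha)$. This identity holds for $\alpha\in(0,1)$, and hence for all complex $\alpha$.

Suppose $|\alpha|\le a$. In one round, the outcome that stops has absolute weight at most $(1+a)^k\le e^{1/8}<1.14$. The outcomes that continue have total absolute weight at most
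\begin{align*}
\sum_{u=1}^k\binom kua^u(1+a)^{k-u}\le(1+2a)^k-1\le e^{1/4}-1<0.3.
\end{align*}
Summing over the number of rounds, the leaves have total absolute weight at most $1.14/0.7$. We also have $|1-\alpha|^{-|V_j|}\le(1-a)^{-k}\le8/7$. The product of these two bounds is less than $2$, which proves \eqref{eqn:disc}.

For $i=1,\dots,r$, we set
\begin{align*}
\alpha_i:=\frac{r+i}{256kr}\in\Big[\frac1{256k},\frac a{16}\Big],\qquad\rho_i:=1-\alpha_i,\qquad\lambda_i:=\prod_{i'\ne i}\frac{r+i'}{i'-i}.
\end{align*}
These are the Lagrange weights for evaluation at zero. Hence $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\alpha_i^u=0$ for $1\le u<r$. Moreover,
\begin{align*}
\sum_i|\lambda_i|=\binom{2r}{r}\sum_i\frac r{r+i}\binom{r-1}{i-1}\le8^r.
\end{align*}
By \eqref{eqn:disc} and Cauchy's formula, the coefficient of $\alpha^u$ in $\psi$ has Euclidean norm at most $2a^{-u}$. Therefore,
\begin{align*}
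\Big\|\sum_i\lambda_i\psi(\alpha_i)-\psi(0)\Big\|_2\le8^r\sum_{u\ge r}2\cdot16^{-u}\le4\cdot2^{-r}.
\end{align*}
If $x\notin G$, then $\psi$ is constant and the left-hand side is zero. Squaring and integrating over $x$ completes the proof.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}
\begin{proof}
We choose
\begin{align*}
r=\Big\lceil\log_2\frac6{\sqrt\epsilon}\Big\rceil,\qquad\beta=16^{-r},\qquad t_*=\frac1{512k},\qquad N=\Big\lceil4k+3k\log\frac{2e^2}{t_*}+\frac1{t_*}\log\frac2{\beta t_*}\Big\rceil.
\end{align*}
Note that $N=O(k\log(k/\epsilon))$.

Fix $\rho\in(0,1-\frac1{256k}]$ and write $\rho=e^{-2t}$, so that $t\ge t_*$. For $i\ge0$, let $t_i=2^it$ and $\sigma_i=e^{-2t_i}$. Then $\sigma_0=\rho$ and $\sigma_{i+1}=\sigma_i^2$. We apply Lemma \ref{lem:scale} with $t_i$, followed by Lemma \ref{lem:truncate} with $A=\sqrt\gamma\,e^{4kt_i}$ and $K=3k$. This gives a vector $v^{(i)}$ of polynomials of degree at most $N+2k$, whose $j$th component vanishes on the $j$th cell. Since $t_*\le\min\{t_i,1\}\le t_i$, it satisfies
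\begin{align*}
\big\|\Psi^{\sigma_{i+1}}-\Psi^{\sigma_i}-v^{(i)}\big\|\le\frac{\sqrt\gamma}{t_i}\exp\Big(-t_i\Big(N-4k-3k\log\frac{2e^2}{t_*}\Big)\Big)\le\frac{\sqrt\gamma}{t_i}\cdot\frac{\beta t_*}2\le2^{-i-1}\beta\sqrt\gamma.
\end{align*}
As $\sigma\to0$, the vector $\Psi^\sigma$ converges uniformly to $\Psi^0$, and the two agree outside $G$. We may therefore choose $J$ with $\|\Psi^{\sigma_J}-\Psi^0\|\le\beta\sqrt\gamma$. Define
\begin{align*}
s^\rho:=\Psi^0-\sum_{i<J}v^{(i)}.
\end{align*}
This vector is exact and has degree at most $N+2k$, regardless of $J$. By telescoping, we have $\|s^\rho-\Psi^\rho\|\le2\beta\sqrt\gamma$.

Now take $\rho_i$ and $\lambda_i$ from Lemma \ref{lem:extrapolate}, and let $s:=\sum_i\lambda_is^{\rho_i}$. This vector is exact because $\sum_i\lambda_i=1$, and
\begin{align*}
\|s-\Phi\|\le\big(4\cdot2^{-r}+2\beta\cdot8^r\big)\sqrt\gamma=6\cdot2^{-r}\sqrt\gamma\le\sqrt{\epsilon\gamma}.
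\end{align*}
By \eqref{eqn:square}, the polynomials $p_j:=s_j^2$ satisfy \eqref{eqn:upper}. Their degree is at most $2N+4k$, which is at most $D(k,\epsilon)$ for a suitable absolute constant $C$. Finally, we have $\pup\ge f$, $1-\plow\ge1-f$, and $\pup-\plow=\sum_j(p_j-\Phi_j)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:learn}}\label{sec:learnproof}
\begin{proof}
Let $\epsilon'=\epsilon/6$ and $D=D(k,\epsilon')$. We first perturb every example by replacing each feature, independently with probability $\epsilon'/d$, by a uniform element of $[q]$. This changes $\cald$ by at most $\epsilon'$ in total variation, and it maps product marginals to product marginals. Let $P$ be the marginal of the perturbed features, and let $\pi$ be the product of the one-dimensional marginals of $P$. Each value of each feature has probability at least $\theta:=\epsilon'/(dq)$.

A \emph{cylinder} is an event $\{x_S=a\}$ with $|S|\le D$. There are at most $M:=(dq+1)^D$ cylinders. Let $p\ge0$ have degree at most $D$. Then $p=\sum_{|S|\le D}p^{=S}$, and $p^{=S}$ is a signed sum of the $2^{|S|}$ functions $E_{[d]\setminus U}\,p$ with $U\subseteq S$. Since $p$ is nonnegative, each of these takes values in $[0,\theta^{-D}\bbe_\pi p]$. Hence we can write $p$ as a combination of indicators of cylinders $Z$,
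\begin{align}
p=\sum_Z\beta_Z\one_Z,\qquad\text{with}\qquad\sum_Z|\beta_Z|\le B\,\bbe_\pi p,\qquad B:=M(2/\theta)^D.\label{eqn:coef}
\end{align}

Let $\tau=1/(2(D+1)B)$. By Hoeffding's inequality, $O(\tau^{-2}\log(M/\delta))$ examples give estimates $\hat P$ of all cylinder probabilities to within $\tau$, with probability at least $1-\delta/2$. We assume this event from now on. The algorithm rejects unless
\begin{align*}
\Big|\hat P(x_S=a)-\prod_{i\in S}\hat P(x_i=a_i)\Big|\le(D+1)\tau\qquad\text{for every cylinder}.
\end{align*}
The product in this test is within $D\tau$ of $\pi(x_S=a)$. Therefore, the test passes if $P$ is a product distribution. Conversely, if it passes, then $|P(Z)-\pi(Z)|\le2(D+1)\tau=1/B$ for every cylinder $Z$.

Suppose the test passes, and let $f\in\calf_k$. Take $\pup$ and $\plow$ from Theorem \ref{thm:upper} for $\pi$ and $\epsilon'$. Applying \eqref{eqn:coef} to their difference, we get
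\begin{align*}
\bbe_P|f-\pup|\le\bbe_P[\pup-\plow]\le2\,\bbe_\pi[\pup-\plow]\le2\epsilon'.
\end{align*}
The algorithm now runs the learner of Lemma \ref{lem:kkms} on fresh perturbed examples. With probability at least $1-\delta/2$, its output has excess risk at most $4\epsilon'$ under the perturbed distribution, and hence at most $6\epsilon'=\epsilon$ under $\cald$. The running time is $\mathrm{poly}(B,\log(1/\delta))$, which is of the form \eqref{eqn:time}.
\end{proof}

\subsection{Proof for Proposition \ref{prop:shift}}
\begin{proof}
We use $\epsilon'$, $D$, $B$ and the perturbation from Section \ref{sec:learnproof}. Let $P'$ and $Q'$ be the perturbed versions of $P$ and $Q$, and let $\tau=\epsilon'/(8B)$. For every cylinder $Z$ and $b\in\{0,1\}$, the test estimates the probability of $Z\cap\{h=b\}$ under both distributions. Within time \eqref{eqn:time}, all estimates are accurate to $\tau$ with probability at least $1-\delta$, and we assume this event. The test accepts if every pair of estimates differs by at most $2\tau$. Thus, it accepts when $Q=P$, and when it accepts, the true probabilities differ by at most $4\tau$.

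Let $f\in\calf_k$, and take its sandwiching polynomials for the product distribution $P'$ with error $\epsilon'$. The function $\xi:=(1-h)\pup+h(1-\plow)$ satisfies
\begin{align*}
\one\{h\ne f\}\le\xi\le\one\{h\ne f\}+\pup-\plow.
\end{align*}
The polynomials $\pup$ and $1-\plow$ are nonnegative, and their expectations under $P'$ sum to at most $2$. If the test accepts, then \eqref{eqn:coef} gives $\bbe_{Q'}\xi\le\bbe_{P'}\xi+8B\tau$. It follows that $Q'(h\ne f)\le P'(h\ne f)+2\epsilon'$. Undoing the two perturbations adds at most $2\epsilon'$, and $4\epsilon'\le\epsilon$.
\end{proof}

\end{document}
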